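\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem*{thmuniform}{Theorem \ref{thm:uniform}}
\newtheorem*{thmexact}{Theorem \ref{thm:exact}}
\newtheorem*{thmlong}{Theorem \ref{thm:long}}

\title[Locating the homology of random chain complexes]{Locating the homology of Gaussian random chain complexes of equal dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Consider the Gaussian random chain complex of Ababneh and Kahle, with even length $n$ and all vector spaces of dimension $m$. Its homology has total dimension $m$ and is shared as equally as possible by the even degrees, but dimension counting cannot tell which degrees receive the remainder. We show that the remainder goes to the two ends of the complex. For every even $n$, with probability at least $1-1/m$, all but $O(\log^2 m)$ of it fills the outermost even degrees. In two ranges of parameters, one of which is $m\ge Cn^3\log n$, we determine the Betti numbers exactly, up to reversal and with high probability. For fixed $m$ and $n\to\infty$, the homology stays at a distance from the ends that is bounded in probability, except that for odd $m$ one class is asymptotically uniform along the complex.
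\end{abstract}

\maketitle

\section{Introduction}

A basic problem in stochastic topology is to find the degrees in which a random object has homology. For random simplicial complexes this leads to sharp thresholds \cite{LM,Kahle}. The problem also makes sense for a chain complex chosen at random with no underlying space. Ginzburg and Pasechnik \cite{GP} and Catanzaro and Zabka \cite{CZ} studied such models over finite fields.

Ababneh and Kahle \cite{AK} defined a model over $\R$ by conditioning a sequence of random matrices to be a chain complex. The resulting measure lives on the top-dimensional components of the variety of complexes, and in several cases they found these components. This tells us which vectors of Betti numbers are possible. They also showed that exponentially many components can tie for the top dimension. We ask how the tie is broken: \emph{which of the possible Betti vectors does a Gaussian complex actually have?} This is a question about the volumes of the components, and to our knowledge it has not been considered before.

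Throughout, $n=2p\ge2$ is even and
\[0\leftarrow A_0\xleftarrow{d_1}A_1\xleftarrow{d_2}\cdots\xleftarrow{d_n}A_n\leftarrow0,\qquad A_i=\R^m,\]
is the standard Gaussian random chain complex, whose definition is recalled in Section \ref{sec:model}. Write
\[m=(p+1)q+s,\qquad 0\le s\le p.\]
By \cite[Theorems 4.2 and 4.3]{AK}, almost surely the odd Betti numbers vanish and
\[\beta_{2k}=q+\omega_k\qquad(0\le k\le p),\]
where $\omega\in\{0,1\}^{p+1}$ has exactly $s$ ones. We call such an $\omega$ a \emph{word}, and its ones the \emph{surplus}. All $\binom{p+1}{s}$ words have positive probability. Our first result, which is uniform in the length, places the surplus at the ends, with at most $O(\log^2m)$ exceptions.

\begin{thmuniform}
There is an absolute constant $C$ such that for every $m\ge2$ and every even $n$, with probability at least $1-1/m$,
\[\beta_{2k}=\beta_{n-2k}=q+1\quad\text{for all } 0\le k<s/2-C\log^2m.\]
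\end{thmuniform}

Often there are no exceptions at all. Call a word \emph{outermost} if it is
\[1^{\lfloor s/2\rfloor}\,0^{p+1-s}\,1^{\lceil s/2\rceil}\]
or the reverse of this. There is one outermost word if $s$ is even. If $s$ is odd there are two, and they are equally likely.

\begin{thmexact}
There is an absolute constant $C$ such that the following hold for $m\ge2$ and even $n$.
\begin{enumerate}
\item If $q\ge C\log^2m$ and $p+1-s\ge C\log^2m$, then $\omega$ is outermost with probability at least $1-1/m$.
\item If $m\ge Cn^3\log n$, then $\omega$ is outermost with probability at least $1-e^{-m/(Cn^3)}$.
\end{enumerate}
\end{thmexact}

The example with exponentially many Betti vectors in \cite{AK} has $4\mid n$ and $m=n^2/4+n/4$. There $q=n/2-1$ and $p+1-s=n/4$, so part (1) applies for large $n$. Of the $(\sqrt2-o(1))^n$ possible Betti vectors, at most two carry probability $1-O(n^{-2})$.

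Finally we let the length grow with the dimension fixed. The answer then depends on the parity of $m$.

\begin{thmlong}
Fix $m\ge1$ and let $n=2p\to\infty$. Let $2k_1<\dots<2k_m$ be the degrees in which homology is nonzero. The distances $k_i$ and $p-k_{m+1-i}$, for $1\le i\le m/2$, converge jointly in distribution and have exponential tails uniformly in $n$. If $m$ is odd, then $k_{(m+1)/2}/p$ converges in distribution to the uniform law on $[0,1]$.
\end{thmlong}

The proofs start from the joint density of the singular values of the boundary maps. We derive it from the singular value decomposition of complexes of Brake, Hauenstein, Schreyer, Sommese and Stillman \cite{BHSSS}. For a single matrix, volumes of rank strata are known; see for example \cite{Lerario}. Singular values of consecutive maps repel at half strength, as in Angelesco ensembles \cite{DK}. Chains with the opposite sign of interaction appear in \cite{BGS}.

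We compare the resulting integrals without evaluating them, by exchanging singular values between two complexes. The idea is related to Sheffield's proof of log-concavity for random surfaces by cluster swapping \cite[Section 8.2]{Sheffield}. To integrate our pointwise estimates we use an inequality of Halikias, Klartag and Slomka \cite{HKS}, which extends the four functions theorem of Ahlswede and Daykin and a discrete Pr\'ekopa--Leindler inequality of Klartag and Lehec. Other log-concavity results for Coulomb gases are in \cite{BKM}. The main work here is to bound from below the amount that an exchange gains.

\section{The model}\label{sec:model}

\subsection{The density of the singular values}

Following \cite{AK}, we give the variety of complexes its top-dimensional Hausdorff measure, multiply by $\exp(-\frac12\sum_i\|d_i\|^2)$, where the norm is the Frobenius norm, and normalize. Transposing all the maps shows that a word and its reverse are equally likely.

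Let $r_i$ be the rank of $d_i$, with $r_0=r_{n+1}=0$. The word determines the ranks:
\begin{equation}\label{eq:y}
r_{2k}=y_k,\qquad r_{2k-1}=m-y_k,\qquad\text{where }\ y_k=\sum_{l<k}(q+\omega_l).
\end{equation}
Here $y_0=0$ and $y_{p+1}=m$.

Let $\cC_r$ be the space of $r$-element subsets of $(0,\infty)$, identified with $\{t_1>\dots>t_r>0\}$ and given Lebesgue measure. The space $\cC_0$ is a point of mass one. Let $X_i$ be the set of squares of the nonzero singular values of $d_i$. For $X\in\cC_r$ and $Y\in\cC_{r'}$, put $\Delta(X)=\prod_{t,u\in X,\,t>u}(t-u)$ and
\[K(X,Y)=\Big(\Delta(X)\Delta(Y)\prod_{t\in X,\,u\in Y}(t+u)\Big)^{1/2}\prod_{t\in X\sqcup Y}t^{(m-r-r')/2-1/4}e^{-t/4}.\]

\begin{prop}\label{prop:density}
The joint law of $\omega$ and $X_1,\dots,X_n$ has density proportional to $\prod_{i=0}^nK(X_i,X_{i+1})$, with a constant that does not depend on $\omega$.
\end{prop}

\begin{proof}
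By \cite[Theorem 1.1]{BHSSS}, each $A_i$ has an orthonormal basis made of vectors $e^i_a$ ($a\le r_i$), vectors $f^{i+1}_b$ ($b\le r_{i+1}$) and $\beta_i$ harmonic vectors, such that $d_ie^i_a=\sigma^i_af^i_a$ and $d_i$ kills the other basis vectors. So the complexes with given ranks are parametrized by $O(m)^{n+1}$ and the singular values. Off a null set, the nonzero singular values of each map are distinct, and the fibres are cosets of $\{\pm1\}^{\sum r_i}\times\prod_iO(\beta_i)$. The volume of this group does not depend on $\omega$, because $\sum r_i=pm$ and the $\beta_i$ are only permuted.

We compute the Jacobian in the directions orthogonal to the fibres. Write $d_i[u,v]=\langle u,d_iv\rangle$.
\begin{itemize}
\item Varying $\sigma^i_a$ changes $d_i[f^i_a,e^i_a]$ at speed $1$.
\item The rotations in the planes $(e^i_a,e^i_b)$ and $(f^i_a,f^i_b)$ change $d_i[f^i_a,e^i_b]$ and $d_i[f^i_b,e^i_a]$, with determinant $\pm((\sigma^i_a)^2-(\sigma^i_b)^2)$.
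\item The rotation in the plane $(e^i_a,f^{i+1}_b)$ changes $d_i[f^i_a,f^{i+1}_b]$ at speed $\sigma^i_a$ and $d_{i+1}[e^i_a,e^{i+1}_b]$ at speed $\sigma^{i+1}_b$. It contributes $((\sigma^i_a)^2+(\sigma^{i+1}_b)^2)^{1/2}$.
\item Rotating $e^i_a$ or $f^i_a$ towards a harmonic vector $w$ changes $d_i[f^i_a,w]$ or $d_i[w,e^i_a]$ at speed $\sigma^i_a$. There are $\beta_i+\beta_{i-1}$ such rotations.
\end{itemize}
No other entries change to first order, and no entry is listed twice. So the Jacobian is the product of these factors. Multiply by the Gaussian weight and substitute $t=\sigma^2$.
\end{proof}

\subsection{Extreme singular values}

Call an interval $[\epsilon,R]$ \emph{safe} if, for every word and every set of at most $4m$ indices $i\in[1,n]$, the conditional probability given the word that all these $X_i$ lie in $[\epsilon,R]$ is at least $1/2$.

\begin{lemma}\label{lem:safe}
If $m\ge100$, then $[m^{-6},9m]$ is safe. If $m\ge200n^3$, then $[q^2/(16m),9m]$ is safe.
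\end{lemma}

\begin{proof}
Fix $i$ with $r=r_i\ge1$, and condition also on all $X_j$ with $j\ne i$. The squared singular values of an $r\times(r+\nu)$ standard Gaussian matrix have density proportional to
\[w_\nu=\prod_{a<b}(t_a-t_b)_+\prod_at_a^{(\nu-1)/2}e^{-t_a/2}.\]
This function is log-supermodular, so increasing functions are positively correlated under it by the FKG inequality \cite{KR}. By Proposition \ref{prop:density}, the conditional density of $X_i$ is $w_\nu$ times an increasing function when $\nu\le\beta_{i-1}+\beta_i$, in particular for $\nu=0$ and $\nu=q$. It is $w_\nu$ times a decreasing function when $\nu=2m-2r$. So we may bound the lower tail of $\min X_i$ using $w_0$ or $w_q$, and the upper tail of $\max X_i$ using $w_{2m-2r}$.

For an $r\times(r+\nu)$ Gaussian matrix, each of the events $\sigma_{\max}>\sqrt{r+\nu}+\sqrt r+u$ and $\sigma_{\min}<\sqrt{r+\nu}-\sqrt r-u$ has probability at most $e^{-u^2/2}$ \cite[Theorem II.13]{DS}. We have $\sqrt{2m-r}+\sqrt r\le2\sqrt m$. Since $r+q\le m$, we also have $\sqrt{r+q}-\sqrt r\ge q/(2\sqrt m)$. Hence
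\[\prob(\max X_i>9m\mid\omega)\le e^{-m/2},\qquad\prob\big(\min X_i<q^2/(16m)\mid\omega\big)\le e^{-q^2/(32m)}.\]
If a square matrix has $\sigma_{\min}<u$, then some column is within $u\sqrt r$ of the span of the others. For a Gaussian matrix this has probability at most $r^{3/2}u$. Hence $\prob(\min X_i<m^{-6}\mid\omega)\le m^{-3/2}$.

The first claim follows from a union bound over $4m$ indices. For the second, use $q\ge m/(2n)$ and a union bound over all $n$ indices.
\end{proof}

\section{Exchanging singular values}

In this section and the next we fix an interval $[\epsilon,R]$ with $0<2\epsilon\le R$, and put
\[\kappa=R/\epsilon,\qquad W=\log(2\kappa)>1.\]

\subsection{Profiles}

We will need to shift complexes and to change their ranks one at a time, so we enlarge the model. A \emph{profile} is a function $h:\Z\to\{0,\dots,m\}$ that equals $0$ far to the left and $m$ far to the right. Its ranks are $r_j=h_j$ for even $j$ and $r_j=m-h_j$ for odd $j$. (Reversing every other rank also gives the lattice order on rank vectors in \cite{ABFMWW}.) A \emph{configuration} with profile $h$ is a sequence $X=(X_j)$ with $X_j\in\cC_{r_j}$. Its \emph{height functions} are, for $t\ge0$,
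\[N_j(t)=\begin{cases}|X_j\cap(t,\infty)|,&j\text{ even},\\ m-|X_j\cap(t,\infty)|,&j\text{ odd}.\end{cases}\]
Thus $N_j(0)=h_j$, while for large $t$ the value $N_j(t)$ depends only on $j$.

For $X\in\cC_r$ and $Y\in\cC_{r'}$ let
\[\hat K(X,Y)=(\epsilon/2)^{(m-r-r')^2/4}K(X,Y).\]
For $\Lambda\subseteq\Z$ define
\[F_\Lambda(h)=\log\int\prod_{j_0\le j<j_1}\hat K(X_j,X_{j+1}),\]
where the integral is over $X_{j_0},\dots,X_{j_1}$ with profile $h$, subject to $X_j\subset[\epsilon,R]$ for $j\in\Lambda$. Here $j_0$ is even and far to the left, and $j_1$ is odd and far to the right. Then $X_{j_0}$ and $X_{j_1}$ are empty, so moving $j_0$ or $j_1$ further out adds a constant independent of $h$. Differences of values of $F_\Lambda$ are therefore well defined. In particular so is
\[\partial_kF_\Lambda(h)=F_\Lambda(h+\mathbf1_k)-F_\Lambda(h)\qquad(h_k<m),\]
where $\mathbf 1_k$ is the indicator of $k$. We write $F=F_\Z$. We allow $r_j+r_{j+1}>m$, but only when $j,j+1\in\Lambda$, so all the integrals converge.

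These differences are invariant under even translations. They are also invariant under the reflection $h^*_j=m-h_{-1-j}$, which reverses the sequence of ranks. In both cases $\Lambda$ is moved accordingly.

\subsection{The exchange}

An \emph{exchange rule} is a sequence of functions $\phi_j:\Z\to\Z$ with $\phi_j(0)=0$ and $\phi_j(a+1)-\phi_j(a)\in\{0,1\}$. Given configurations $X$ and $X'$, put
\[D_j=N'_j-N_j,\qquad E_j=\phi_j(D_j),\qquad M_j=D_j-E_j.\]
These functions vanish for large $t$. Let $\tilde X$ and $\tilde X'$ be the configurations with height functions $N_j+E_j$ and $N_j'-E_j$.

To see that they exist, consider a point lying in just one of $X_j$ and $X_j'$. There $D_j$ jumps by one, so exactly one of $E_j$ and $M_j$ jumps. If $E_j$ jumps, the point passes to the other configuration, and otherwise it stays. At a common point of $X_j$ and $X_j'$ neither function jumps, and the point stays in both. In particular the multiset $X_j\sqcup X_j'$ is preserved. The new profiles are $h_j+\phi_j(h_j'-h_j)$ and $h_j'-\phi_j(h_j'-h_j)$.

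Let $Q=(0,\infty)^2\setminus(0,\epsilon)^2$, and define
\begin{align*}
G_j&=\iint_{0<t<u}\frac{(E_j(t)-E_j(u))(M_j(t)-M_j(u))}{(u-t)^2}\,dt\,du,\\
G_{j,j+1}&=\iint_Q\frac{(E_j(t)-E_{j+1}(u))(M_j(t)-M_{j+1}(u))}{(t+u)^2}\,dt\,du.
\end{align*}

\begin{lemma}[Exchange Lemma]\label{lem:exchange}
If $X_j,X_{j+1},X'_j,X'_{j+1}\subset[\epsilon,R]$, then
\[\log\frac{\hat K(\tilde X_j,\tilde X_{j+1})\,\hat K(\tilde X'_j,\tilde X'_{j+1})}{\hat K(X_j,X_{j+1})\,\hat K(X'_j,X'_{j+1})}=\tfrac12\,(G_j+G_{j+1}+G_{j,j+1}).\]
\end{lemma}

\begin{proof}
By symmetry we may take $j$ even. Consider the signed measure
\[\xi=\sum_{t\in X_j}\delta_t+\sum_{t\in X_{j+1}}\delta_{-t}+(m-r_j-r_{j+1})\delta_0\]
of total mass $m$, and define $\xi',\tilde\xi,\tilde\xi'$ in the same way. For almost every $t>0$ we have $\xi((t,\infty))=N_j(t)$ and $\xi((-t,\infty))=N_{j+1}(t)$. Put
\[\eta=\tilde\xi-\xi=\xi'-\tilde\xi',\qquad\mu=\xi'-\xi-\eta.\]
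These measures have total mass zero, and they have no common atom except possibly $0$.

Let $L(a,b)=\log|a-b|$ for $a\ne b$, let $L(a,a)=0$ for $a\ne0$, and let $L(0,0)=\log(\epsilon/2)$. Extend $L$ bilinearly to finitely supported measures. Then
\[\log\hat K(X_j,X_{j+1})=\tfrac14L(\xi,\xi)-\tfrac14\sum_{t\in X_j\sqcup X_{j+1}}(\log t+t).\]
The exchange only redistributes points, so the last sum cancels in the ratio. The left side of the lemma is therefore
\[\tfrac14\big(L(\xi+\eta,\xi+\eta)+L(\xi'-\eta,\xi'-\eta)-L(\xi,\xi)-L(\xi',\xi')\big)=-\tfrac12L(\eta,\mu).\]

Let $\Omega=\{t<u\}\setminus(-\epsilon,\epsilon)^2$. Splitting by the signs of $t$ and $u$ gives
\[G_j+G_{j+1}+G_{j,j+1}=\iint_\Omega\frac{\eta((t,u))\,\mu((t,u))}{(u-t)^2}\,dt\,du.\]
The integral converges absolutely, since the numerator vanishes near the diagonal and when $|t|,|u|>R$. Restrict it to $(-\rho,\rho)^2$ and expand over pairs consisting of an atom of $\eta$ and an atom of $\mu$. For a pair at positions $a<b$, the rectangle $(-\rho,a)\times(b,\rho)$ lies in $\Omega$, and the integral of $(u-t)^{-2}$ over it is
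\[\log\frac{(\rho-a)(\rho+b)}{2\rho(b-a)}=\log(\rho/2)-L(a,b)+o(1)\qquad(\rho\to\infty).\]
For $a=b=0$, the integral over the part of the rectangle in $\Omega$ is $\log(\rho/\epsilon)=\log(\rho/2)-L(0,0)$. The terms $\log(\rho/2)$ cancel because $\eta$ has total mass zero. What remains is $-L(\eta,\mu)$.
\end{proof}

The exchange is not injective, but inequalities for it can still be integrated.

\begin{lemma}\label{lem:integrate}
Fix finitely many indices $j$, an exchange rule, and the ranks of $X$ and $X'$. Consider only configurations with all points in $[\epsilon,R]$. If bounded continuous nonnegative functions satisfy $f_1(X)f_2(X')\le f_3(\tilde X)f_4(\tilde X')$ for all $X,X'$, then $\int f_1\int f_2\le\int f_3\int f_4$.
\end{lemma}

\begin{proof}
We use the following case of \cite[Theorem 1.3]{HKS}. Let $T:\Z^d\times\Z^d\to\Z^d$ act coordinate by coordinate, be nondecreasing in both arguments, and satisfy $T(a+e,a'+e)=T(a,a')+e$ for all $e\in\Z^d$. If nonnegative functions on $\Z^d$ satisfy
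\[f_1(a)f_2(a')\le f_3(T(a,a'))\,f_4(a+a'-T(a,a'))\quad\text{for all }a,a',\]
then $\sum f_1\sum f_2\le\sum f_3\sum f_4$.

Take an evenly spaced grid in $[\epsilon,R]$. Encode a configuration supported on the grid by the values of its height functions at $0$ and at the grid points. Extend each $f_i$ by zero to the integer vectors that do not encode a configuration with the appropriate ranks. In each coordinate the exchange is given by $(a,a')\mapsto a+\phi_j(a'-a)$, which has the required properties. The total number of points is the same on both sides, so we obtain the inequality for Riemann sums. Now let the mesh tend to zero.
\end{proof}

\begin{lemma}[Comparison Lemma]\label{lem:compare}
Let $h,g$ be profiles and let $c,\lambda\ge0$ be integers with
\[h_k+c=g_k<m,\qquad g_j-h_j\le c+\lambda|j-k|\quad\text{for all }j.\]
Suppose either that $\Lambda=\Lambda'=\Z$, or that $\lambda\ge1$ and both $\Lambda$ and $\Lambda'$ contain $[k-m,k+m]$. Then
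\[\partial_kF_\Lambda(h)\ge\partial_kF_{\Lambda'}(g)+c/\kappa-\lambda W.\]
\end{lemma}

\begin{proof}
Put $c_j=c+\lambda|j-k|$. Let $\phi_j(a)$ be $1$ if $a>c_j$ and $0$ otherwise. This rule takes the pair of profiles $(h,\,g+\mathbf1_k)$ to $(h+\mathbf1_k,\,g)$. If $\lambda\ge1$ and $|j-k|\ge m$, then $E_j=0$ and nothing is exchanged at $j$. So the Exchange Lemma applies to every factor $\hat K$ that changes. The logarithm of the product of the two integrands increases by $\sum_jG_j+\frac12\sum_jG_{j,j+1}$.

We have $M_j\ge c_j$ where $E_j=1$, and $M_j\le c_j$ where $E_j=0$. Hence for all $i,j,t,u$,
\begin{equation}\label{eq:sign}
(E_i(t)-E_j(u))(M_i(t)-M_j(u))\ge(E_i(t)-E_j(u))(c_i-c_j).
\end{equation}
In particular every $G_j$ has a nonnegative integrand. Since $(E_k,M_k)$ equals $(1,c)$ on $(0,\epsilon)$ and $(0,0)$ on $(R,\infty)$,
\[G_k\ge\int_0^\epsilon\!\int_R^\infty\frac{c}{(u-t)^2}\,du\,dt\ge c/\kappa.\]
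Let $I_j=\iint_QE_j(t)(t+u)^{-2}\,dt\,du$. Then
\[I_j\le\int_0^\epsilon\frac{dt}{t+\epsilon}+\int_\epsilon^R\frac{dt}t=W,\]
and $I_j=0$ for large $|j|$. By \eqref{eq:sign}, and telescoping on each side of $k$,
\[\tfrac12\sum_jG_{j,j+1}\ge\tfrac12\sum_j(c_j-c_{j+1})(I_j-I_{j+1})=-\lambda I_k\ge-\lambda W.\]

Now apply Lemma \ref{lem:integrate}. When $\lambda\ge1$, do so with $X_j$ and $X_j'$ held fixed for $|j-k|\ge m$, and integrate over these afterwards. The result is
\[F_\Lambda(h+\mathbf1_k)+F_{\Lambda'}(g)\ge F_\Lambda(h)+F_{\Lambda'}(g+\mathbf1_k)+c/\kappa-\lambda W.\qedhere\]
\end{proof}

\section{Moving one homology class}

We show next that, for the profiles we need, the effect of raising $h_k$ depends only on $h_k$ and the parity of $k$, up to an error $O(W)$.

For an integer sequence $v$, let $[v]_j=\min(m,\max(0,v_j))$. Let $z_j=(q+1)\lceil j/2\rceil$. Call $v$ \emph{$\lambda$-regular} if $v-z$ is bounded and $\lambda$-Lipschitz. In that case $[v]$ is a profile. For integers $0\le b\le m-1$ define
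\[\psi_0(b)=\partial_0F([b+z]),\qquad\psi_1(b)=-\psi_0(m-1-b),\qquad\psi=\psi_0+\psi_1.\]
Subscripts on $\psi$ are read modulo $2$. By definition,
\begin{equation}\label{eq:odd}
\psi(m-1-b)=-\psi(b).
\end{equation}
The Comparison Lemma with $\lambda=0$ gives
\begin{equation}\label{eq:mono}
\psi_j(b)-\psi_j(b')\ge(b'-b)/\kappa\qquad(0\le b\le b'\le m-1).
\end{equation}

\begin{lemma}\label{lem:local}
Let $v$ be $\lambda$-regular for an integer $\lambda\ge1$. If $0\le v_k<m$ and $\Lambda\supseteq[k-m,k+m]$, then
\[|\partial_kF_\Lambda([v])-\psi_k(v_k)|\le(\lambda+1)W.\]
\end{lemma}

\begin{proof}
Suppose $k$ is even, and let $g$ be the translate of $[v_k+z]$ by $k$. Then $\partial_kF(g)=\psi_0(v_k)$ and $|g_j-[v]_j|\le\lambda|j-k|$. The Comparison Lemma, applied in both directions with $c=0$, bounds the error by $\lambda W$.

Suppose $k$ is odd. Since $z_{-1-j}=-z_j$, the sequence $w=(v+\mathbf1_k)^*$ is $(\lambda+1)$-regular. Its value at the even index $-1-k$ is $m-1-v_k$. By reflection, $\partial_kF_\Lambda([v])=-\partial_{-1-k}F_{-1-\Lambda}([w])$, and the even case applies.
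\end{proof}

When $n$ is large, $\kappa$ is too large for \eqref{eq:mono} to overcome the error in Lemma \ref{lem:local}. The next estimate depends only on $\log\kappa$.

\begin{lemma}\label{lem:steep}
Let $c\ge360W^2$ be an integer. If $0\le b\le b'\le m-1$ and $b'-b\ge2(q+1)c$, then
\[\psi(b)-\psi(b')\ge\frac{c\,\min(c,q+1)}{216\,W}.\]
\end{lemma}

\begin{proof}
Let $v=b+(q+1)c+z$ and $\tau_j=(c-|j|)_+$. Then $\sum\tau_j=c^2$ and $\sum\tau_j^2\ge2c^3/3$. For $|j|<c$, the interval $J_j=[v_j-\tau_j,v_j+\tau_j]$ lies in $[b,b']$. So $[v\pm\tau]=[v]\pm\tau$. We estimate
\[\Gamma=2F([v])-F([v-\tau])-F([v+\tau])\]
in two ways.

For a lower bound, use the rule $\phi_j(a)=\lfloor a/2\rfloor$. It takes the profiles $[v-\tau]$ and $[v+\tau]$ to two copies of $[v]$. Both $E_j$ and $M_j$ are nondecreasing functions of $D_j$, and these functions do not depend on $j$. So all $G_j$ and $G_{j,j+1}$ have nonnegative integrands. Since $M_j-E_j\in\{0,1\}$, we also have
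\[(E_j(t)-E_j(u))(M_j(t)-M_j(u))\ge\tfrac14\big((D_j(t)-D_j(u))^2-1\big).\]
Let $\nu=\lceil\log\kappa\rceil+1\le3W$, and let $U_l=(\epsilon e^{l-1},\epsilon e^l)$ for $0\le l\le\nu$. Choose independent points $t_l\in U_l$ with density $1/t$. On $U_l\times U_{l+1}$ we have $(u-t)^{-2}\ge e^{-2}/(tu)$. Moreover $D_j(t_0)=2\tau_j$ and $D_j(t_\nu)=0$. By the Cauchy--Schwarz inequality,
\[G_j\ge\frac1{4e^2}\,\mathbb E\sum_{l=0}^{\nu-1}\big((D_j(t_l)-D_j(t_{l+1}))^2-1\big)\ge\frac1{e^2}\Big(\frac{\tau_j^2}\nu-\frac\nu4\Big).\]
Summing over $|j|<c$ and applying Lemmas \ref{lem:exchange} and \ref{lem:integrate}, we get
\[\Gamma\ge\frac{c^3}{36W}-cW.\]

For an upper bound, note that $\tau$ can be built from $0$ one unit at a time, layer by layer, through $1$-Lipschitz functions. So we can pass from $v-\tau$ to $v$, and from $v$ to $v+\tau$, by unit increments through $1$-regular sequences. Lemma \ref{lem:local} and \eqref{eq:mono} give
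\[\Gamma\le\sum_{|j|<c}\tau_j\big(\psi_j(v_j-\tau_j)-\psi_j(v_j+\tau_j)+4W\big).\]
For $j$ of a given parity, the centers $v_j$ are spaced $q+1$ apart. So an interval $[a,a+1]$ lies in at most $\lceil2c/(q+1)\rceil\le3c/\min(c,q+1)$ of the corresponding $J_j$. Since $\psi_0$ and $\psi_1$ are decreasing and $\tau_j\le c$,
\[\Gamma\le\frac{3c^2}{\min(c,q+1)}\big(\psi(b)-\psi(b')\big)+4c^2W.\]
The two bounds imply the lemma, because $c/(36W)-5W\ge c/(72W)$.
\end{proof}

We now return to the random complex. A \emph{move} interchanges a zero and a one of a word whose positions differ by at most $m$.

\begin{prop}\label{prop:move}
Suppose $[\epsilon,R]$ is safe. Let $\omega_k=0$ and $\omega_{k'}=1$, where $k<k'\le k+m$, and let $\omega'$ be the result of interchanging them. With $y_l$ defined from $\omega$ by \eqref{eq:y},
\[\log\frac{\prob(\omega')}{\prob(\omega)}\ge\sum_{l=k+1}^{k'}\big(\psi(y_l)-7W\big).\]
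\end{prop}

\begin{proof}
Extend $y_0,\dots,y_{p+1}$ in both directions with increments $q+1$, and put $v_j=y_{\lceil j/2\rceil}$. Then $v$ is $1$-regular, and $[v]$ has the ranks \eqref{eq:y} for $0\le j\le n+1$. The corresponding sequence $v'$ for $\omega'$ is obtained by adding one at the indices $2k+1,\dots,2k'$. Do this one index at a time. The intermediate sequences are $2$-regular, and each entry being raised lies in $[0,m-1]$, since $y_{k'}<y_{k'+1}\le m$. With $\Lambda=[2k+1-m,2k'+m]$, Lemma \ref{lem:local} gives
\[F_\Lambda([v'])-F_\Lambda([v])\ge\sum_{l=k+1}^{k'}\big(\psi(y_l)-6W\big).\]

For both profiles $X_0$ and $X_{n+1}$ are empty, so the indices outside $[1,n]$ contribute a common factor. The power of $\epsilon/2$ is also common, because $\sum\beta_i^2$ is the same for all words. By Proposition \ref{prop:density}, up to a common constant, $\exp F_\Lambda([v])$ is the probability that the word is $\omega$ and that $X_j\subset[\epsilon,R]$ for all $j\in\Lambda\cap[1,n]$. The same holds for $v'$ and $\omega'$. Since $|\Lambda|\le4m$ and the interval is safe, dropping the restriction on the $X_j$ costs at most $\log2<W$.
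\end{proof}

\section{The location of the surplus}

We first fix parameters. Let $m\ge100$, and take the safe interval $[m^{-6},9m]$, so that $7\log m\le W\le8\log m$. Put $c=\lceil10^5W^2\rceil$. For integers $b,b'\in[0,m-1]$, Lemma \ref{lem:steep} and \eqref{eq:odd} give
\begin{align}
\psi(b)-\psi(b')&\ge400\min(c,q+1)\,W&&\text{if }b'-b\ge2(q+1)c,\label{eq:diff}\\
\psi(b)+\psi(b')&\ge400\,W&&\text{if }b+b'\le m-1-2(q+1)c.\label{eq:sum}
\end{align}

Call a move \emph{good} if it multiplies the probability of the word by at least $m^7$. By Proposition \ref{prop:move}, a move as in that proposition is good whenever the average of $\psi(y_l)$ over $k<l\le k'$ is at least $8W$. A given word can be reached by at most $2sm\le2m^2$ moves. Therefore
\begin{equation}\label{eq:good}
\prob(\omega\text{ admits a good move})\le2m^2\cdot m^{-7}\le1/m.
\end{equation}

For any word, let $s_1$ and $s_2$ be the lengths of its initial and final runs of ones. These runs are disjoint, since $s\le p$.

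\begin{theorem}\label{thm:uniform}
There is an absolute constant $C$ such that for every $m\ge2$ and every even $n$, with probability at least $1-1/m$,
\[\beta_{2k}=\beta_{n-2k}=q+1\quad\text{for all } 0\le k<s/2-C\log^2m.\]
\end{theorem}

\begin{proof}
For $m<100$ the statement is vacuous once $C$ is large. For $m\ge100$, by \eqref{eq:good} it is enough to show that a word with no good move has $s_1,s_2\ge s/2-3c$.

Put $b=(m-1)/2-(q+1)c$. Suppose $k\ge1$, $\omega_k=1$ and $y_k\le b$. Then $\psi(y_k)\ge200W$ by \eqref{eq:sum}. So $\omega_{k-1}=1$, since otherwise there would be a good move. As $y$ is nondecreasing, every one with $y_k\le b$ belongs to the initial run. By reversal, every one with $y_{k+1}\ge m-b$ belongs to the final run.

\smallskip
\textbf{Case 1}: $q=0$. Then $s=m$, and $y_k$ is the number of ones before position $k$. So $s_1,s_2>b\ge s/2-3c$.

\smallskip
\textbf{Case 2}: $q\ge1$. Each one outside the two runs gives an interval $[y_k,y_{k+1}]$ of length $q+1$ inside the open interval $(b,m-b)$, which has length $2(q+1)c+1$. These intervals have disjoint interiors, so there are at most $2c$ of them. Thus $s_1+s_2\ge s-2c$, and it remains to show that $|s_1-s_2|\le4c$.

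If not, we may assume by reversal that $s_2>s_1+4c$. Interchange the zero at $k=s_1$ with the one at $k'=p+1-s_2$. This is a move, since $p<m$. For $k<l\le k'$ put $l^*=k+k'+1-l$. Then
\[y_l\le ql+s_1+2c,\qquad m-y_{l^*}\ge q(p+1-l^*)+s_2=q(l+s_2-s_1-1)+s_2.\]
Hence
\[m-1-y_l-y_{l^*}\ge(q+1)(s_2-s_1-1)-2c\ge2(q+1)c.\]
By \eqref{eq:sum}, $\psi(y_l)+\psi(y_{l^*})\ge400W$. Since $l\mapsto l^*$ permutes $\{k+1,\dots,k'\}$, the move is good. This is a contradiction.
\end{proof}

\begin{theorem}\label{thm:exact}
There is an absolute constant $C$ such that the following hold for $m\ge2$ and even $n$.
\begin{enumerate}
\item If $q\ge C\log^2m$ and $p+1-s\ge C\log^2m$, then $\omega$ is outermost with probability at least $1-1/m$.
\item If $m\ge Cn^3\log n$, then $\omega$ is outermost with probability at least $1-e^{-m/(Cn^3)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For large $C$, both hypotheses imply $m\ge100$ and $q\ge1$, and so $p<m$. Let $\omega$ be a word that is not outermost. After reversal we may assume $s_1\le s_2$. Let $k=s_1$ be the position of the first zero. There is a one strictly between $k$ and $p-k$, since otherwise $\omega$ would be outermost. Let $k'$ be the position of the first such one, and put $\ell=k'-k$. We consider the move that interchanges positions $k$ and $k'$.

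For $k<l\le k'$ we have $y_l=ql+k$. Put $l^*=k+k'+1-l$, so that $p+1-l^*\ge l+1$. There are at least $k+1$ ones in positions $l^*$ or later, namely the one at $k'$ and the last $k$ letters. So
\[m-1-y_{l^*}\ge q(l+1)+k=y_l+q.\]
By \eqref{eq:odd} and \eqref{eq:mono}, $\psi(y_{l^*})\ge-\psi(y_l+q)$. Summing over $l$ and telescoping, we obtain
\begin{equation}\label{eq:tele}
2\sum_{l=k+1}^{k'}\psi(y_l)\ge\psi(y_{k+1})-\psi(y_{k+1}+q\ell).
\end{equation}
This holds for any choice of $[\epsilon,R]$.

\smallskip
(1) Use the parameters fixed at the start of the section. For large $C$ we have $q\ge c$ and $p+1-s\ge13c$. By \eqref{eq:good}, it is enough to show that the move is good.

If $\ell\ge4c$, then $[y_{k+1},y_{k+1}+q\ell]$ contains at least $\ell/(8c)$ consecutive intervals of length $4cq\ge2(q+1)c$. By \eqref{eq:diff}, the right side of \eqref{eq:tele} is at least $50\ell W$. So the move is good.

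If $\ell<4c$, we use $2k\le s$ and $m=(q+1)s+q(p+1-s)$ to get
\[2y_{k'}\le(q+1)s+8qc\le m-5qc\le m-1-2(q+1)c.\]
By \eqref{eq:sum}, $\psi(y_l)\ge200W$ for $k<l\le k'$. Again the move is good.

\smallskip
(2) Use instead the interval $[q^2/(16m),9m]$, which is safe for large $C$. Since $q\ge m/(2n)$, we now have $\kappa\le576n^2$ and $W\le13\log n$. By Proposition \ref{prop:move}, \eqref{eq:tele} and \eqref{eq:mono}, for large $C$ the move increases the logarithm of the probability by at least
\[\ell\,(q/\kappa-7W)\ge\ell\Big(\frac m{1152n^3}-91\log n\Big)\ge\frac m{2304n^3}.\]
A given word can be reached by at most $n^2$ moves. So the words that are not outermost have total probability at most $n^2e^{-m/(2304n^3)}$. This is at most $e^{-m/(Cn^3)}$ for large $C$.
\end{proof}

\section{Long complexes of fixed dimension}

Now fix $m$ and let $p\ge m$, so that $q=0$ and $s=m$. For $r+r'\le m$, let $K_{r,r'}:L^2(\cC_{r'})\to L^2(\cC_r)$ be the operator with kernel $K$. It is Hilbert--Schmidt, and its adjoint is $K_{r',r}$. For $0\le b\le m$ put
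\[T_b=K_{b,m-b}K_{m-b,b},\qquad\theta_b=\|T_b\|=\theta_{m-b}.\]
The operator $T_b$ is trace class and positive semidefinite, and it has a strictly positive kernel. By the Perron--Frobenius theorem \cite[Theorem XIII.43]{RS}, $\theta_b$ is a simple eigenvalue with a strictly positive eigenfunction. Hence the powers of $T_b/\theta_b$ converge in norm to the projection onto that eigenfunction.

\begin{lemma}\label{lem:theta}
For $0<b<m$ we have $\theta_{b-1}\theta_{b+1}<\theta_b^2$. Consequently $\theta_b$ is largest exactly when $b\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$.
\end{lemma}

\begin{proof}
Index configurations by $j\in\Z/2\nu\Z$. Then $\tr T_b^\nu$ is the integral of $\prod_jK(X_j,X_{j+1})$ over configurations with $h_j=b$ for all $j$. For constant $h$ we have $\hat K=K$. The rule $\phi_j(a)=\lfloor a/2\rfloor$ takes the constants $b-1$ and $b+1$ to $b$ and $b$. As in Lemma \ref{lem:steep}, all $G_j$ and $G_{j,j+1}$ have nonnegative integrands.

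Let $0<\delta<1/2$. If $X_j,X_j'\subset[\delta,1/\delta]$, then $E_j=M_j=1$ on $(0,\delta)$ and $E_j=M_j=0$ on $(1/\delta,\infty)$, so $G_j\ge\delta^2$. On each $\cC_r$ choose a continuous function $\zeta$ with values in $[0,1]$, equal to $1$ on subsets of $[2\delta,1/(2\delta)]$ and to $0$ on sets not contained in $[\delta,1/\delta]$. Then in all cases
\[G_j\ge\delta^2\big(\zeta(X_j)+\zeta(X'_j)-1\big).\]
Use this bound for even $j$, and $G_j\ge0$ for odd $j$. Apply Lemmas \ref{lem:exchange} and \ref{lem:integrate}, and let $\epsilon\to0$ and $R\to\infty$. Writing $B$ for multiplication by $\exp(\frac{\delta^2}2(\zeta-\frac12))$, we get by monotone convergence
\[\tr\big((BT_{b-1}B)^\nu\big)\,\tr\big((BT_{b+1}B)^\nu\big)\le(\tr T_b^\nu)^2.\]
Taking $\nu$th roots and letting $\nu\to\infty$ gives $\|BT_{b-1}B\|\,\|BT_{b+1}B\|\le\theta_b^2$.

Let $f$ be a unit top eigenfunction of $T_{b\pm1}$. Then
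\[\|BT_{b\pm1}B\|\ge\langle Bf,T_{b\pm1}Bf\rangle\ge\theta_{b\pm1}\langle f,Bf\rangle^2.\]
Also $\langle f,Bf\rangle\ge1+\frac{\delta^2}2\int f^2(\zeta-\frac12)$. This exceeds $1$ for small $\delta$, because $\int f^2\zeta\to1$. So the inequality is strict. The last claim follows from $\theta_b=\theta_{m-b}$.
\end{proof}

\begin{theorem}\label{thm:long}
Fix $m\ge1$ and let $n=2p\to\infty$. Let $2k_1<\dots<2k_m$ be the degrees in which homology is nonzero. The distances $k_i$ and $p-k_{m+1-i}$, for $1\le i\le m/2$, converge jointly in distribution and have exponential tails uniformly in $n$. If $m$ is odd, then $k_{(m+1)/2}/p$ converges in distribution to the uniform law on $[0,1]$.
\end{theorem}

\begin{proof}
Write $\omega=0^{\ell_0}1\,0^{\ell_1}1\cdots1\,0^{\ell_m}$, where the gaps $\ell_b\ge0$ sum to $p+1-m$. Let $S_b=K_{b-1,m-b}K_{m-b,b}$. By Proposition \ref{prop:density}, $\prob(\omega)$ is proportional to the scalar $K_{0,r_1}K_{r_1,r_2}\cdots K_{r_n,0}$. Multiply on the right by the constant $K_{0,m}K_{m,0}$, and group the factors in pairs from the left. By \eqref{eq:y},
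\[\prob(\omega)\propto T_0^{\ell_0}S_1T_1^{\ell_1}\cdots S_mT_m^{\ell_m}K_{m,0}\propto\Phi(\ell_0,\dots,\ell_m)\prod_{b=0}^m\rho_b^{\ell_b}.\]
Here $\rho_b=\theta_b/\theta_{\lfloor m/2\rfloor}$, and $\Phi$ is the same product of operators with each $T_b$ replaced by $T_b/\theta_b$. The function $\Phi$ extends continuously to the compact space $\{0,1,\dots,\infty\}^{m+1}$. It is strictly positive there, since all the kernels and top eigenfunctions are. So it lies between two positive constants depending only on $m$.

Call $b$ \emph{central} if $b\in\{\lfloor m/2\rfloor,\lceil m/2\rceil\}$. By Lemma \ref{lem:theta}, $\rho_b=1$ for central $b$ and $\rho_b<1$ otherwise. Let $\gamma$ be the vector of noncentral gaps, and put $\rho^\gamma=\prod_b\rho_b^{\ell_b}$. Let $\Phi_\infty(\gamma)$ be the value of $\Phi$ when the central gaps are infinite.

\smallskip
\textbf{Case 1}: $m$ is even. The single central gap is determined by $\gamma$, and it tends to infinity when $\gamma$ is fixed. So the weight of $\gamma$ is $O(\rho^\gamma)$ and tends to $\Phi_\infty(\gamma)\rho^\gamma$.

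\smallskip
\textbf{Case 2}: $m$ is odd. For fixed $\gamma$ the two central gaps have sum $p-O(1)$, and both exceed $\sqrt p$ for all but $O(\sqrt p)$ choices. Fix $t\in[0,1]$, and divide by $p+1$ the total weight of the words with the given $\gamma$ and with $\ell_{(m-1)/2}\le tp$. The result is $O(\rho^\gamma)$ and tends to $t\,\Phi_\infty(\gamma)\rho^\gamma$.

\smallskip
In both cases $\sum_\gamma\rho^\gamma<\infty$. By dominated convergence, the law of $\gamma$ converges to the law proportional to $\Phi_\infty(\gamma)\rho^\gamma$, and $\prob(\gamma)=O(\rho^\gamma)$ uniformly in $p$. In Case 2, $\ell_{(m-1)/2}/p$ converges in distribution to the uniform law. The theorem follows from
\[k_i=\ell_0+\dots+\ell_{i-1}+i-1,\qquad p-k_{m+1-i}=\ell_{m+1-i}+\dots+\ell_m+i-1.\qedhere\]
\end{proof}

\section{Questions}

\begin{itemize}
\item We do not know the true size of the error term in Theorem \ref{thm:uniform}. Can $\log^2m$ be reduced? Is the condition on $p+1-s$ in Theorem \ref{thm:exact}(1) needed?

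\item The proof of Theorem \ref{thm:long} expresses the limit law through the operators $T_b$ and $S_b$. Is there a closed formula for the eigenvalues $\theta_b$, which govern its tails?

\item Ties between components also occur when the dimensions of the $A_i$ are unequal. The Jacobian computation in Proposition \ref{prop:density} still applies, but the translation and reflection symmetries are lost. Which degrees attract the surplus for a general dimension vector?
\end{itemize}

\end{document}
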